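# ACTIVE MANIFOLDS, QUANTIFIERS, AND GENERIC STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity theory of partly smooth functions assumes that a critical point lies on an active manifold. We prove that such a manifold typically exists, and is stable, for every objective that a finite first-order formula builds from smooth functions on compact cubes, provided that the objective is lower semicontinuous, never equals $-\infty$, and can be perturbed linearly. Examples include min–max problems and multilevel programs of any depth. For an open dense set of $C^k$ data, where $k$ depends only on the formula, there are finitely many critical points, each is nondegenerate on an active manifold, and both points and manifolds vary in a $C^2$ manner with all the data. If the objective is subdifferentially regular at such a point, then it is partly smooth there. Almost every polynomial perturbation of a sufficiently high, fixed degree moves any instance into this set. The proof rests on a general principle: the truth value of any first-order statement about sufficiently smooth functions on cubes is locally constant on an open dense set.

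**Key words.** active manifold, partial smoothness, sensitivity, genericity, multilevel optimization, transversality, semialgebraic, divided difference

**AMS subject classifications.** Primary, 90C31, 49K40; Secondary, 49J52, 58K25, 03C64

## 1. Introduction.

Optimization problems with smooth data often have nonsmooth objectives. Suppose that we choose a design $x$, observe a disturbance $y$, and respond with a correction $z$, each in a box. Given a smooth cost $f$, we should minimize

$$h_f(x)=\max_y\,\min_z\, f(x,y,z).$$

For a typical cost, what does $h_f$ look like near a minimizer, and how does the minimizer move when $f$ changes?

Lewis [19] proposed a general answer to such questions. The minimizer should lie on an *active manifold*, along which the objective is smooth and away from which it grows sharply, and this structure should survive small changes in the problem. He proved the corresponding sensitivity theorem under three hypotheses: partial smoothness, transversality, and strong criticality. His chain rule verifies the first for many compositions with smooth maps. It does not apply to $h_f$, or in general to the following problems.

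(a) *Multilevel programs.* Each of several players optimizes in turn, anticipating the globally optimal replies of the later players.

(b) *Generalized semi-infinite programs.* A constraint must hold for every index in a set that itself depends on the decision.

(c) *Robust stabilization.* We minimize the worst spectral abscissa of a matrix that depends smoothly on a design and an uncertain parameter.

These problems involve *quantifiers*. They compare values of the data at several points, and as the decision varies those points can appear, disappear, or collide.

We show that the picture in [19] is correct, for typical data, in all these problems at once. By a *model* we mean a rule that produces a lower semicontinuous function $h_f:\mathbf R^n\to(-\infty,+\infty]$ from a list $f$ of functions on compact cubes, using finitely many polynomial inequalities, evaluations of the data, logical connectives, and real quantifiers. We suppose that linear functions can be added to $h_f$ by changing the data, which can always be arranged by including a linear term.

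Our main result, Theorem 6.1, gives for each such model and each $r\ge2$ an integer $k$ and an open dense set of $C^k$ data on which the following hold. The objective has finitely many critical points. Each lies on an active manifold and has a nonsingular Hessian along it. The points, the manifolds, and the restricted objectives are $C^r$ functions of the data. Given *any* $C^k$ instance, adding almost any polynomial of a certain degree, determined by the model and $r$, puts the instance in this set. We assume no convexity, no constraint qualification, and no uniqueness of inner solutions.

For smooth data, genericity theorems have mostly been proved one class at a time. They cover nonlinear programs [16, 23], semidefinite programs [1], generalized semi-infinite programs [13], and bilevel programs with one leader variable [17]. Matov [21] classified generic minimax functions topologically. For recent discussions of the obstacles in the bilevel case, see [4, 5, 15]. For *semialgebraic* objectives there is a general theory, due to Bolte, Daniilidis, and Lewis [3] in the convex case and to Drusvyatskiy, Ioffe, and Lewis [8] without convexity. It covers our models when the data are polynomials.

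The closest precedent for passing from polynomials to smooth functions is the theorem of Grigoriev [11], and of Le Gal [18] in one variable, that a Baire-generic $C^\infty$ function restricted to a cube generates an o-minimal structure. This makes semialgebraic arguments available for a residual set of instances. However, o-minimality fails on a dense set: add a small multiple of $e^{-1/x^2}\sin(1/x)$ to a polynomial. It therefore does not describe a full neighborhood of any instance, as sensitivity analysis requires.

We prove instead that each first-order statement about the data has a locally constant truth value on an open dense set (Theorem 5.2). Hence any such statement that holds for generic polynomials of all large degrees holds on an open dense set of smooth data. We also prove that finite sets defined by formulas generically move smoothly with the data (Theorem 5.4). To our knowledge these results are new. We borrow the use of Newton interpolation to handle colliding points from Grigoriev and Yakovenko [12]. Our induction on quantifiers is in the tradition of cylindrical decomposition [2] and Gabrielov's theorem of the complement [10].

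The results are qualitative: we do not estimate $k$, the degree of the perturbation, or the radius of stability. In section 7 we show that the regularity condition in [19] can fail on an open set of data, and that neither linear perturbations nor finiteness of the formula can be dropped.

## 2. Nondegenerate critical points.

We use the terminology of [19, 22]. Throughout this section $h:\mathbf R^n\to(-\infty,+\infty]$ is lower semicontinuous, with regular and limiting subdifferentials $\hat\partial h$ and $\partial h$. A point $x$ is *critical* if $0\in\partial h(x)$. Local minimizers are understood to have finite value, and so are critical.

Manifolds are embedded, without boundary, and at least $C^2$ unless we say otherwise. Near a point of a manifold $\mathcal M$, the nearest-point projection $P_{\mathcal M}$ is $C^1$. We write $d_{\mathcal M}$ for the distance function, $\nabla_{\mathcal M}h$ for the gradient of $h|_{\mathcal M}$, and $\mathbf B$ for the closed unit ball.

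**DEFINITION 2.1** (nondegeneracy). Let $\mathcal M$ be a manifold around $\bar x$. We call $\bar x$ a *nondegenerate critical point* of $h$, with *active manifold* $\mathcal M$, if the following hold:

(i) (*restricted smoothness*) $h|_{\mathcal M}$ is $C^2$ around $\bar x$, with zero gradient and nonsingular Hessian at $\bar x$;

(ii) (*sharpness*) for some $\delta>0$, all $x$ near $\bar x$ satisfy $h(x)\ge h(P_{\mathcal M}x)+\delta d_{\mathcal M}(x)$;

(iii) (*identifiability*) for some $\epsilon>0$, every $x$ near $\bar x$ with $\operatorname{dist}(0,\partial h(x))<\epsilon$ lies in $\mathcal M$;

(iv) (*continuity*) $\hat\partial h$ is continuous at $\bar x$ relative to $\mathcal M$, and if $h$ is subdifferentially regular at $\bar x$, then it is regular at all nearby points of $\mathcal M$.

The *index* of $\bar x$ is the number of negative eigenvalues of the Hessian in (i).

Identifiability originates with Wright [24] and was developed in [9, 14]. The next result relates our definition to partial smoothness and strong criticality [19, Defs. 2.7 and 5.6].

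**PROPOSITION 2.2** (consequences of nondegeneracy). *In the setting of Definition 2.1, the following hold.*

(a) *For $x\in\mathcal M$ near $\bar x$,*
$$\nabla_{\mathcal M}h(x)+\delta\,(N_{\mathcal M}(x)\cap\mathbf B)\ \subset\ \hat\partial h(x)\ \subset\ \nabla_{\mathcal M}h(x)+N_{\mathcal M}(x).$$

(b) *For each small $\epsilon>0$, the sets $\mathcal M$ and $\{x:\operatorname{dist}(0,\partial h(x))<\epsilon\}$ coincide near $\bar x$.*

(c) *The point $\bar x$ is a local minimizer if and only if its index is zero, and then $h$ grows at least quadratically away from $\bar x$.*

(d) *If $h$ is regular at $\bar x$, then it is partly smooth there relative to $\mathcal M$, and $\bar x$ is a local minimizer if and only if it is a strong critical point relative to $\mathcal M$.*

(e) *There is a $C^1$ map $y$ from a neighborhood of $0\in\mathbf R^n$ into $\mathcal M$ with $y(0)=\bar x$ and $w\in\partial h(y(w))$. Its derivative at $0$ is the orthogonal projection onto $T_{\mathcal M}(\bar x)$ followed by the inverse Hessian.*

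*Proof.* Locally, $h\circ P_{\mathcal M}+\delta d_{\mathcal M}$ minorizes $h$ and agrees with it on $\mathcal M$. This gives the first inclusion in (a); the second is [19, Prop. 2.2]. Part (b) follows from (a) and identifiability. Part (c) follows from sharpness and the classical second-order conditions for $h|_{\mathcal M}$.

In (d), we have $\partial h=\hat\partial h$ on $\mathcal M$ near $\bar x$. By (a), these sets are nonempty, and $\partial h(\bar x)$ is a neighborhood of zero in $N_{\mathcal M}(\bar x)$. Together with (i) and (iv), this gives partial smoothness, and the last assertion follows from (c).

For (e), the implicit function theorem gives a critical point $y(w)$ of $(h-\langle w,\cdot\rangle)|_{\mathcal M}$ with the stated derivative. The vector $w-\nabla_{\mathcal M}h(y(w))$ is small and normal to $\mathcal M$, so (a) applies. ∎

The following result is essentially due to [8]. We include a proof to obtain the form we need; for the passage from identifiability to sharpness, compare [7, 20]. Besides standard semialgebraic geometry [2], we use the theorem of [6] that a closed-valued semialgebraic set-valued map on a semialgebraic set $S$ is continuous outside a subset of dimension less than $\dim S$.

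**PROPOSITION 2.3** (semialgebraic functions). *If $h$ is semialgebraic, then for almost every $v\in\mathbf R^n$ the function $h-\langle v,\cdot\rangle$ has finitely many critical points, all nondegenerate.*

*Proof.* Partition $\operatorname{dom}h$ into finitely many semialgebraic manifolds $\mathcal M$ on which $h$ is $C^2$. The sets
$$\Lambda_{\mathcal M}=\{(x,w):x\in\mathcal M,\ w\in\nabla_{\mathcal M}h(x)+N_{\mathcal M}(x)\}$$
are disjoint $n$-dimensional semialgebraic $C^1$ manifolds, and they cover the graph $\Gamma$ of $\hat\partial h$. Each of the following semialgebraic sets has dimension less than $n$:

- the frontier $(\operatorname{cl}\Lambda_{\mathcal M})\setminus\Lambda_{\mathcal M}$;
- the boundary of $\Gamma\cap\Lambda_{\mathcal M}$ relative to $\Lambda_{\mathcal M}$;
- the part of $\Lambda_{\mathcal M}$ above the points where Definition 2.1(iv) fails.

Almost every $v$ avoids the images of these sets under $(x,w)\mapsto w$ and is a regular value of this map on each $\Lambda_{\mathcal M}$. Fix such a $v$, and suppose $v\in\partial h(\bar x)$.

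Since $(\bar x,v)\in\operatorname{cl}\Gamma$, this point lies in one set $\Lambda_{\mathcal M}$ and in the closure of no other. It is therefore in the closure of $\Gamma\cap\Lambda_{\mathcal M}$, and hence in its relative interior. Thus $\Gamma$, $\Lambda_{\mathcal M}$, and the graph of $\partial h$ coincide near $(\bar x,v)$. This proves (iii) for $p=h-\langle v,\cdot\rangle$, and (iv) holds by construction. Since $v$ is a regular value, (i) holds, and the critical points form a discrete semialgebraic set, which is finite.

It remains to prove (ii). Put $\psi=p-p\circ P_{\mathcal M}$ and $\delta=\epsilon/4$, with $\epsilon$ from (iii). We have $\nabla(p\circ P_{\mathcal M})(\bar x)=0$ and $0\in\hat\partial\psi(\bar x)$. Choose a ball $\bar x+\rho\mathbf B$ on which (iii) applies and
$$\|\nabla(p\circ P_{\mathcal M})\|\le\delta,\qquad \psi\ge-\delta\|\cdot-\bar x\|.$$
Given $\|x-\bar x\|<\rho/4$, let $z$ minimize $\psi+2\delta\|\cdot-x\|$ over this ball. Comparison with $\bar x$ gives $\|z-\bar x\|\le4\|x-\bar x\|<\rho$. The sum rule then gives $\operatorname{dist}(0,\partial p(z))\le3\delta<\epsilon$, so $z\in\mathcal M$ and $\psi(z)=0$. Hence $\psi(x)\ge2\delta\|z-x\|\ge2\delta d_{\mathcal M}(x)$. ∎

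## 3. Models.

Let $I=[-1,1]$, and fix integers $n_1,\dots,n_N\ge0$. Our *data* are lists $f=(f_1,\dots,f_N)$ in the Banach space
$$\mathcal F^k=C^k(I^{n_1})\times\cdots\times C^k(I^{n_N}).$$
A component with $n_j=0$ is a real parameter. We write $\mathcal P_D$ for the finite-dimensional space of polynomial data of degree less than $D$ in each variable. The union of these spaces is dense in every $\mathcal F^k$.

Fix an integer $r\ge2$. Each construction below uses finitely many derivatives of the data, their number depending on $r$ and on the formulas involved, but never on $f$. We therefore write $\mathcal F$ for $\mathcal F^k$ with $k$ sufficiently large, and we may increase $k$ finitely many times in a proof. Earlier conclusions survive, since the inclusion $\mathcal F^{k+1}\subset\mathcal F^k$ is continuous and linear.

**DEFINITION 3.1** (formulas). A *formula* is a finite expression built from polynomial inequalities with real coefficients and the relations
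$$z\in I^{n_j}\ \text{ and }\ f_j(z)=y,$$
using "and," "or," "not," and quantifiers over real variables. A *sentence* is a formula without free real variables. A set $X\subset\mathcal F\times\mathbf R^n$ is *definable* if it consists of the pairs $(f,x)$ satisfying some formula. We write $X_f=\{x:(f,x)\in X\}$.

Closures, limits, derivatives, compositions, suprema, infima, and sets of minimizers can all be expressed by formulas. When $f$ is polynomial, $X_f$ is semialgebraic, by the Tarski–Seidenberg theorem.

**DEFINITION 3.2** (models). A *model* is a family of lower semicontinuous functions $h_f:\mathbf R^n\to(-\infty,+\infty]$, for $f\in\mathcal F$, such that $\{(f,x,c):h_f(x)\le c\}$ is definable. It is *tiltable* if some linear map $L$ from $\mathbf R^n$ into the polynomial data satisfies
$$h_{f+Lv}=h_f-\langle v,\cdot\rangle\quad\text{for all } f \text{ and } v.$$

Any model yields a tiltable one if we subtract $\langle v,\cdot\rangle$ and count $v$ among the data. Often this is unnecessary.

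*Example 3.3* (min–max problems). For any finite string of maxima and minima over cubes, the function
$$h_f(x)=\max_{y^1}\min_{y^2}\max_{y^3}\cdots f(x,y^1,y^2,y^3,\dots)\quad(x\in I^n),$$
extended by $+\infty$, is a tiltable model.

*Example 3.4* (robust stabilization). Let the data be the entries of a square matrix $F(x,u)$, and let $\alpha$ be the spectral abscissa. Then $\max_{u\in I^e}\alpha(F(x,u))$, for $x\in I^n$, is a model. We tilt it by subtracting $\langle v,x\rangle$ times the identity matrix from $F$.

*Example 3.5* (constraints). Let $X_f\subset I^n$ be defined by a formula that does not involve the component $f_1\in C^k(I^n)$. Then $h_f=f_1+\delta_{\operatorname{cl}X_f}$ is a tiltable model, where $\delta_{\operatorname{cl}X_f}$ is the indicator function. The local minimizers of $f_1$ on $X_f$ are exactly those of $h_f$ that belong to $X_f$. This covers generalized semi-infinite constraints, equilibrium constraints, and the multilevel programs of section 6.

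Our notion of typical data is both topological and measure-theoretic.

**DEFINITION 3.6** (generic sets). A set $\Omega\subset\mathcal F^k$ is *generic* if it is open, is defined by a sentence, and has the following property for some $D$: for every $f\in\mathcal F^k$, we have $f+p\in\Omega$ for almost every $p\in\mathcal P_D$.

By Fubini's theorem we may increase $D$. We may also increase $k$, intersecting $\Omega$ with the smaller space. Thus finite intersections of generic sets are generic. A generic set is dense in $\mathcal F^k$, and its $C^\infty$ elements are open and dense in the $C^\infty$ topology.

## 4. Transversality.

In this section we study sets described without quantifiers. We say that a statement about $\mathcal F\times I^m$ holds *over* $\Omega$ if it holds after restriction to $\Omega\times I^m$. We allow $m=0$.

For a function $\phi$ of one variable, consider the divided difference $\phi[s_0,\dots,s_a]$, extended by continuity to repeated nodes. The Hermite–Genocchi formula expresses it as the integral of $\phi^{(a)}(\sum_i\lambda_is_i)$ over the simplex of weights $\lambda$. It is therefore jointly smooth in $\phi$ and the nodes, to any prescribed order, when $k$ is large. Differentiation with respect to $s_i$ repeats that node. For a function of several variables, we take a divided difference in each variable separately.

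Given $t\in I^m$, a *difference of $f$ at $t$* is such a mixed divided difference of a component of $f$, with nodes drawn from $t_1,\dots,t_m$ and repetitions allowed. In particular, the values $f_j(t_{i_1},\dots,t_{i_{n_j}})$ are differences.

**DEFINITION 4.1** (basic and thin sets). A set $A\subset\mathcal F\times I^m$ is *basic* if it is a finite Boolean combination of polynomial inequalities in $t$ and differences of $f$ at $t$. It has *dimension at most $d$* if $A_f$ has Hausdorff dimension at most $d$ for all $f$ in some generic set. For $d=-1$, this means that these sets $A_f$ are empty.

A subset of $\mathcal F\times I^m$ is *$d$-thin* if it is the projection of a closed basic set of dimension at most $d$ in some space $\mathcal F\times I^{m+l}$.

Basic sets are definable. Thin sets are closed, since $I^l$ is compact. Projections of $d$-thin sets are $d$-thin, and so are finite unions, as we see by padding with zero coordinates.

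Differences can be treated as independent variables even when nodes collide. Fix $s\ge1$, put $\mathcal P=\mathcal P_{ms}$, and let $\Pi_tf\in\mathcal P$ be the tensor-product Hermite interpolant of $f$ whose nodes in each variable are $t_1,\dots,t_m$, each repeated $s$ times. Define
$$J(f,t)=(t,\Pi_tf).$$
By Newton's formula, the entries of $J$ and $\nabla_tJ$ are polynomials in $t$ and differences of $f$. Conversely, any given difference takes the same value on $f$ and $\Pi_tf$ when $s$ is large, and so is a polynomial in $J(f,t)$. Thus any finite family of basic sets consists, for large $s$, of preimages under $J$ of semialgebraic sets. Interpolation reproduces polynomials, so

$$J(f+p,t)=(t,\ \Pi_tf+p)\quad\text{for all }p\in\mathcal P,\ t\in I^m. \tag{4.2}$$

To use calculus at the boundary of $I^m$, we extend the data to larger cubes by a bounded linear extension operator. The values and derivatives of $J$ at points with $t\in I^m$ do not depend on the extension.

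**LEMMA 4.3** (strata). *Given finitely many basic sets in $\mathcal F\times I^m$, there are a generic set $\Omega$ and a finite partition of $\mathcal F\times I^m$ into basic sets, called strata, such that each given set is a union of strata. Each stratum carries an integer $d$ and is then called a $d$-stratum. If the skeleton $Z_d$ is the union of the $d'$-strata with $d'\le d$, the following hold.*

(i) *Each $Z_d$ is closed, and the closure of a $d$-stratum $\Sigma$ lies in $\Sigma\cup Z_{d-1}$.*

(ii) *Over $\Omega$, a $d$-stratum $\Sigma$ is empty if $d<0$. Otherwise it is locally the graph of a $C^r$ function of $f$ and $d$ coordinates of $t$, defined on an open subset of $\mathcal F\times\mathbf R^d$. In particular, $Z_d$ has dimension at most $d$.*

(iii) *The rank of any fixed linear map on the tangent space $T_{\Sigma_f}(t)$, as a function of $(f,t)\in\Sigma$, has level sets that agree over $\Omega$ with basic sets.*

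(iv) *Let $A$ be one of the given sets, and let $a\in A\setminus Z_{d-1}$ lie over $\Omega$. Suppose that $a$ has an open neighborhood $W$ such that every set $(A\cap W)_g$ has dimension at most $d$. Then $A$ coincides near $a$ with a single $d$-stratum.*

*Proof.* Write the given sets as preimages of semialgebraic subsets of the closed set $I^m\times\mathcal P$. Choose a finite semialgebraic Whitney stratification of $I^m\times\mathcal P$ compatible with these subsets [2, Chap. 9]. Its pieces $S$ are $C^\infty$ manifolds, and the frontier of each is a union of pieces of smaller dimension. Moreover, if points of $S$ converge to a point of $S'$, then any limit of their tangent spaces contains the tangent space of $S'$ there. Our strata are the sets $J^{-1}(S)$, with $d=\dim S-\dim\mathcal P$. Property (i) follows from the continuity of $J$.

Let $\Omega$ consist of those $f$ for which $J(f,\cdot)$ is transversal to every $S$ in $\mathbf R^m\times\mathcal P$. This condition is a sentence. By (4.2), $f+p\in\Omega$ exactly when $p$ is a regular value of each map
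$$S\to\mathcal P,\qquad (t,q)\mapsto q-\Pi_tf.$$
These maps are $C^{m+1}$ when $k$ is large, and $\dim S-\dim\mathcal P\le m$. By Sard's theorem, almost every $p$ has this property.

To see that $\Omega$ is open, suppose that $f^i\to f$ and that transversality fails for $f^i$ at $t^i$. After passing to a subsequence, the points $J(f^i,t^i)$ lie in one piece $S$, and both $t^i$ and the tangent spaces of $S$ converge. Choose unit vectors orthogonal to these tangent spaces and to the ranges of $\nabla_tJ(f^i,t^i)$. Any limit of these vectors is orthogonal to the range of $\nabla_tJ(f,t)$ and to the piece through $J(f,t)$, where $t=\lim t^i$. Thus $f\notin\Omega$, and $\Omega$ is generic.

Property (ii) is the implicit function theorem applied to local equations for $S$. For (iii), note that
$$T_{\Sigma_f}(t)=\{\xi:\nabla_tJ(f,t)\xi\in T_S(J(f,t))\}.$$
The rank is therefore a semialgebraic function of $J$ and $\nabla_tJ$.

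In (iv), we may suppose that $W$ lies over $\Omega$. By (ii), only $d'$-strata with $d'\le d$ meet $A\cap W$. The one containing $a$ is a $d$-stratum, and by (i) the closures of the others miss $a$. ∎

The next lemma describes one set lying above another, away from an exceptional set of smaller dimension. It is important for the induction that the exceptional set is again thin.

**LEMMA 4.4** (sheets). *Let $A\subset\mathcal F\times I^m$ and $T\subset\mathcal F\times I^{m+l}$ be basic sets of dimension at most $d\ge0$, with $T$ closed and $l\ge1$. There are a generic set $\Omega$ and a $(d-1)$-thin set $E\subset\mathcal F\times I^m$ with the following property. Each $a\in A\setminus E$ over $\Omega$ has arbitrarily small connected neighborhoods $V$ in $A$ such that:*

(i) *$V$ is a $C^r$ Banach manifold, and $T\cap(V\times I^l)$ is the disjoint union of the graphs of finitely many $C^r$ maps $V\to I^l$;*

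(ii) *the first components of any two of these maps agree either everywhere or nowhere on $V$.*

*Proof.* Write points of $I^{m+l}$ as $(t,y)$, let $\pi(t,y)=t$, and put $T'=T\cap(A\times I^l)$. We apply Lemma 4.3 four times:

1. to $A$;
2. to $T'$;
3. to $T'$ together with the level sets, in each $d$-stratum of $T'$ from step 2, of the ranks of $\pi$ and of $(\pi,y_j)$, for $j=1,\dots,l$, as in Lemma 4.3(iii);
4. to $T''=\{(f,t,y,y'):(f,t,y),(f,t,y')\in T'\}$ and its subset where $y_1=y_1'$.

Let $\Omega$ be the intersection of all the generic sets involved, including those in the dimension bounds for $A$ and $T$. Let $E$ be the union of the projections of the four skeleta $Z_{d-1}$. Fix $a=(f,t)\in A\setminus E$ with $f\in\Omega$, and consider the compact fiber
$$K=\{y:(f,t,y)\in T\}.$$

By Lemma 4.3(iv), $A$ is a $d$-stratum near $a$. Likewise, near each point above $a$, the set $T'$ is a $d$-stratum on which all the ranks in step 3 are constant. By the constant rank theorem, $K$ is a finite disjoint union of compact connected manifolds, whose tangent spaces are the kernels of $\pi$ on the tangent spaces of $T'_f$.

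On any component of $K$, the coordinate $y_j$ attains a maximum. At that point $(\pi,y_j)$ and $\pi$ have the same rank. They therefore have the same rank throughout the component, so $y_j$ is constant there. As this holds for every $j$, each component is a point. Thus $K$ is finite, and $\pi$ is injective on the tangent space of $T'_f$ at each point above $t$.

Near these points, both $T'_f$ and $A_f$ are $d$-dimensional manifolds. In the coordinates of Lemma 4.3(ii), the projection $T'\to A$ consequently has the form $(g,\eta)\mapsto(g,\xi(g,\eta))$, with $\nabla_\eta\xi$ invertible. It is a local $C^r$ diffeomorphism. Since $T$ is closed and $I^l$ is compact, its local inverses account for all points of $T'$ above a small neighborhood $V$ of $a$. This proves (i), including the case where $K$ is empty.

Above $V$, the set $T''$ is also a finite union of $C^r$ graphs, so its slices there have dimension at most $d$. By Lemma 4.3(iv), it coincides with a single stratum near each point above $a$. The condition $y_1=y_1'$ is thus constant near each such point. Shrinking $V$ gives (ii). ∎

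## 5. Quantifiers.

A subset of $\mathcal F\times I^m$ has *depth $q$* if it is obtained from a basic subset of $\mathcal F\times I^{m+q}$ by quantifying the last $q$ coordinates over $I$. Taking complements, permuting the free coordinates, and adding dummy coordinates all preserve depth.

Every definable set reduces to such a set. The map $\tau(t)=t/(1-t^2)$ is a diffeomorphism from $(-1,1)$ onto $\mathbf R$. Replace each real variable by $\tau(t)$, with $|t|<1$. Polynomial inequalities become basic conditions. The evaluation of a component $f_j$ becomes
$$\exists z\in I^{n_j}:\quad (1-t_i^2)z_i=t_i\ \ (1\le i\le n_j),\qquad (1-t_0^2)f_j(z)=t_0,$$
where the condition after the quantifiers is basic. Finally, move all the quantifiers to the front.

We say that a set $X$ is *locally constant on* $A$ if $X\cap A$ is both open and closed in $A$.

**PROPOSITION 5.1** (thin boundaries). *Let $X\subset\mathcal F\times I^m$ have finite depth, and let $A\subset\mathcal F\times I^m$ be basic of dimension at most $d\ge0$. Then there is a $(d-1)$-thin set $E$ such that $X$ is locally constant on $A\setminus E$ over some generic set.*

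*Proof.* We use induction on the depth, for all $m$, $d$, and $A$ simultaneously. At depth zero, apply Lemma 4.3 to $X$ and $A$, take $E=Z_{d-1}$, and use part (iv) of that lemma.

For the induction step we may pass to the complement, and so assume
$$X=\{(f,t):\exists y\in I,\ (f,t,y)\in Y\},$$
where $Y$ has smaller depth. We work over the intersection of the finitely many generic sets that arise.

The set $A\times I$ has dimension at most $d+1$. By induction, there is a closed basic set $T\subset\mathcal F\times I^{m+1+l}$ of dimension at most $d$ such that $Y$ is locally constant on the part of $A\times I$ outside the projection of $T$. By Lemma 4.3, over a generic set $A$ lies in a closed basic set of dimension at most $d$. We may therefore enlarge $T$ to contain $A\times\{-1,1\}\times\{0\}$ over that generic set.

Now apply the induction hypothesis a second time, to $Y\times I^l$ and the basic set $T$. We obtain a $(d-1)$-thin set $E'$ such that $Y\times I^l$ is locally constant on $T\setminus E'$. Let $E$ be the union of the projection of $E'$ to $\mathcal F\times I^m$ and the set supplied by Lemma 4.4 for $A$ and $T$. Then $E$ is $(d-1)$-thin.

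Given $a\in A\setminus E$, choose a connected neighborhood $V\subset A\setminus E$ as in Lemma 4.4. After removing repetitions, the first components of the sheets are continuous functions
$$-1=y_0<y_1<\cdots<y_e=1$$
on $V$. Their graphs, and the open bands between consecutive graphs, partition $V\times I$.

Each band is connected and misses the projection of $T$, so it lies entirely inside or entirely outside $Y$. Each graph is the projection of a connected sheet in $T\setminus E'$, so the same is true of it. Every band and every graph projects onto all of $V$. Hence $V$ lies entirely inside or entirely outside $X$. ∎

The number of sheets in this argument depends on $f$ and can be arbitrarily large. However, the construction of the exceptional sets compares only two sheets at a time. This is why the required smoothness and polynomial degree depend only on the formula.

**THEOREM 5.2** (stability of sentences). *For every sentence there are an integer $k$ and a generic set $\Omega\subset\mathcal F^k$ on which its truth value is locally constant.*

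*Proof.* Apply Proposition 5.1 with $m=d=0$ and $A=\mathcal F$. A $(-1)$-thin set is empty over a generic set. ∎

**COROLLARY 5.3** (transfer). *The following properties of a sentence are equivalent:*

(i) *it holds throughout some generic set;*

(ii) *for all large $D$, it holds for almost every $f\in\mathcal P_D$;*

(iii) *for all large $k$, it holds on a dense subset of $\mathcal F^k$.*

*Proof.* Definition 3.6 shows that (i) implies (ii), and the density of polynomials shows that (ii) implies (iii). The sentence fails on an open subset of the set $\Omega$ in Theorem 5.2. Under (iii), that subset is empty for large $k$. ∎

For sensitivity analysis we also need to follow individual points. The next result is an implicit function theorem for arbitrary formulas.

**THEOREM 5.4** (finite sets move smoothly). *For every definable set $X\subset\mathcal F\times\mathbf R^n$ there is a generic set $\Omega$ with the following property. Suppose that $f\in\Omega$ and that the projection of $X_f$ to each coordinate axis has empty interior. Then there are a neighborhood $V$ of $f$ and finitely many $C^r$ maps $x_1,\dots,x_q:V\to\mathbf R^n$, everywhere distinct, such that*
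$$X_g=\{x_1(g),\dots,x_q(g)\}\quad\text{for all }g\in V.$$

*Proof.* Using $\tau$, regard $X$ as a set of finite depth in $\mathcal F\times I^n$. Let $X^i\subset\mathcal F\times I$ be its projection to the $i$th axis. The hypothesis on $X_f$ is a sentence, so by Theorem 5.2 we may suppose that it also holds for all nearby $g$.

Apply Proposition 5.1 to $X^i$, with $A=\mathcal F\times I$ and $d=1$. We obtain a closed basic set $T^i$ of dimension at most zero, outside whose projection $X^i$ is locally constant. Since $X^i_g$ has empty interior, each of its points is the first coordinate of a point of $T^i_g$.

By Lemma 4.4 with $A=\mathcal F$ and $d=0$, over a generic set each $T^i$ is locally a finite union of graphs of $C^r$ functions of $g$. Their first components agree everywhere or nowhere. In particular, the basic set
$$T=\{(g,t^1,\dots,t^n):t^i\in T^i_g\ \text{for all } i\}$$
has dimension at most zero. By Proposition 5.1, over a smaller generic set the condition $(t^1_1,\dots,t^n_1)\in X_g$ is locally constant on $T$. None of these generic sets depends on $f$.

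Over a small connected neighborhood of $f$, each choice of one sheet from every $T^i$ therefore gives a point of $X_g$ either for all $g$ or for none. All points of $X_g$ arise in this way. Removing repetitions completes the proof. ∎

**NOTE 5.5** (activities). Apply Lemma 4.3 to the set $T$ in this proof. For generic $f$, each of its points lies in a $0$-stratum. It is thus a nonsingular solution of a square smooth system
$$G(t,\Pi_tf)=0,$$
where $G$ gives local equations for one of finitely many semialgebraic manifolds, independent of $f$. These manifolds play the role of the "activities" in [19]. Once the right one is known, Newton's method for this system converges locally quadratically.

## 6. Sensitivity.

We can now prove the main result. The parameter is the whole list of data, and $k$ depends only on the model and on $r$.

**THEOREM 6.1** (generic stability of active manifolds). *For every tiltable model $h$ and every integer $r\ge2$, there are an integer $k$ and a generic set $\Omega\subset\mathcal F^k$ with the following property. For each $f\in\Omega$ there are a neighborhood $V$ of $f$ and finitely many $C^r$ maps $x_1,\dots,x_q:V\to\mathbf R^n$, possibly none, such that the following hold for all $g\in V$.*

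(i) *The points $x_i(g)$ are distinct and are exactly the critical points of $h_g$. Each is nondegenerate. Its index and the dimension of its active manifold do not depend on $g$.*

(ii) *Fix $i$, and let $\mathcal U$ and $\mathcal V$ be the tangent and normal spaces of the active manifold of $h_f$ at $\bar x=x_i(f)$. There are an open neighborhood $B$ of zero in $\mathcal U$ and a $C^r$ map $\nu:V\times B\to\mathcal V$ such that*
$$\mathcal M_g=\{\bar x+u+\nu(g,u):u\in B\}$$
*is an active manifold for $h_g$ at $x_i(g)$, and $h_g(\bar x+u+\nu(g,u))$ is a $C^r$ function of $(g,u)$. If $(g,x,w)$ is close to $(f,\bar x,0)$ and $w\in\partial h_g(x)$, then $x\in\mathcal M_g$.*

(iii) *The local minimizers of $h_g$ are the points $x_i(g)$ of index zero. For some $\delta>0$ independent of $g$, each satisfies*
$$h_g(x)\ge h_g(x_i(g))+\delta\|x-x_i(g)\|^2\quad\text{whenever }\|x-x_i(g)\|<\delta.$$

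(iv) *If $h_g$ is regular at $x_i(g)$, then it is partly smooth there relative to $\mathcal M_g$, and $x_i(g)$ is a local minimizer if and only if it is a strong critical point relative to $\mathcal M_g$.*

*Proof.* We first observe that nondegeneracy can be expressed by a formula. By Proposition 2.2(b), we need only ask whether Definition 2.1 holds with
$$\mathcal M=\{x:\operatorname{dist}(0,\partial h_f(x))<\epsilon\}$$
for some $\epsilon>0$. This set is a manifold around a point exactly when it is locally the graph of a $C^2$ function over one of the finitely many coordinate subspaces. That condition, the subdifferentials, regularity, and properties (i)–(iv) of the definition are all expressed by limits and real quantifiers. So are the dimension and the index.

Let $X_f$ consist of the tuples $(x,c,d,j)$ such that $x$ is a nondegenerate critical point of $h_f$ with value $c$, an active manifold of dimension $d$, and index $j$. Consider the sentence asserting that all critical points of $h_f$ are nondegenerate and that each coordinate projection of $X_f$ has empty interior. By Proposition 2.3, it holds at $f+Lv$ for every polynomial $f$ and almost every $v$. These data are dense in every $\mathcal F^k$, so by Corollary 5.3 it holds throughout a generic set. Theorem 5.4, applied to $X$, now gives (i), since continuous integer-valued functions are locally constant. It also shows that the critical values $c_i(g)=h_g(x_i(g))$ are $C^r$.

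For (ii), let $d=\dim\mathcal U$ and define the $C^r$ map
$$\Xi(g,w)=x_i(g+Lw)$$
near $(f,0)$. Since the model is tiltable, $\Xi(g,w)$ is the unique point $x$ near $\bar x$ with $w\in\partial h_g(x)$. Apply Proposition 2.2(e) to $h_{g+Lw}$. By uniqueness, its map $y$ is $w'\mapsto\Xi(g,w+w')$. Hence $\nabla_w\Xi$ has constant rank $d$, and at $(f,0)$ it maps $\mathcal U$ isomorphically onto itself.

We may therefore use $g$ together with
$$u=P_{\mathcal U}(\Xi(g,w)-\bar x),\qquad b=P_{\mathcal V}w$$
as $C^r$ coordinates near $(f,0)$, ranging over a product of balls. In these coordinates $\Xi=\bar x+u+\nu(g,u,b)$, with $\nu$ taking values in $\mathcal V$. The rank condition forces $\nabla_b\nu=0$, so $\nu$ depends only on $(g,u)$. This defines $\mathcal M_g$ and proves the last assertion of (ii).

By Proposition 2.2(e) again, the points $\Xi(g,w)$ with $w$ small fill a neighborhood of $x_i(g)$ in the active manifold of $h_g$. That manifold is thus locally contained in $\mathcal M_g$. Both have dimension $d$, so they coincide near $x_i(g)$. Finally,
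$$h_g(\Xi(g,w))=c_i(g+Lw)+\langle w,\Xi(g,w)\rangle,$$
and setting $b=0$ exhibits this as a $C^r$ function of $(g,u)$. After shrinking $V$, we obtain (ii).

The first assertion of (iii) is Proposition 2.2(c). Let $\delta(g)$ be the supremum of those $\delta\in[0,1]$ for which the stated inequality holds at every local minimizer of $h_g$. This number is definable, and it is positive because there are finitely many minimizers. By Theorem 5.4 it is continuous on a generic set, with which we intersect $\Omega$. Then $\delta=\delta(f)/2$ works for all $g$ near $f$. Part (iv) is Proposition 2.2(d). ∎

Part (ii) supplies the transversal embedding that is a hypothesis in [19, Assumption 5.1]. Part (i) is global: no additional critical points appear anywhere when the data change slightly.

We spell out the result for multilevel programs. Divide $x\in I^n$ into blocks $x^1,\dots,x^\ell$, and let player $j$ have an objective $F_j$ and a vector of constraint functions $G_j$, all defined on $I^n$. Put $S^{\ell+1}=I^n$. For $j=\ell,\dots,2$, let $S^j$ consist of the points $x$ that belong to, and globally minimize $F_j$ over, the set
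$$\{z\in S^{j+1}:G_j(z)\le0,\ z^i=x^i\text{ for }i<j\}.$$
The optimistic $\ell$-level program minimizes $F_1$ over $S=\{x\in S^2:G_1(x)\le0\}$.

**COROLLARY 6.2** (multilevel programs). *Fix $r\ge2$ and the numbers of levels, variables, and constraints. For some $k$ and a generic set of $C^k$ data $(F_j,G_j)$, the program has a finite, locally constant number of local minimizers. Each is a nondegenerate critical point of $F_1+\delta_{\operatorname{cl}S}$, satisfies a quadratic growth condition on $S$, and is locally a $C^r$ function of the data of all the players.*

*Proof.* The set $S$ is defined by a formula not involving $F_1$, so Example 3.5 and Theorem 6.1 apply. The local minimizers on $S$ therefore form a finite definable set, and we apply Theorem 5.4 to it. ∎

A path of instances cannot always avoid changes of activity, but typically it meets only finitely many. We regard a path $F(s,\cdot)$, for $s\in I$, as data with one more variable in each component.

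**COROLLARY 6.3** (paths). *Let $\Omega$ be as in Theorem 6.1. For all paths $F$ in a generic set, $F(s,\cdot)\in\Omega$ for all but finitely many $s$.*

*Proof.* Since $\Omega$ is defined by a sentence, the set of exceptional $s$ is definable from $F$. Take $D$ as in Definition 3.6. By Fubini's theorem, for each $F$ and almost every $p\in\mathcal P_D$, the exceptional set of $F+p$ has measure zero. It thus has empty interior for a dense set of paths. Now apply Corollary 5.3 and Theorem 5.4. ∎

## 7. Examples.

We end with three examples that mark the limits of Theorem 6.1.

*Example 7.1* (regularity is not generic). A follower minimizes $G(x,y)$ over $y\in[0,1]$, and the leader minimizes $F(x,y)$ over the resulting pairs with $x\in I$. Take
$$G(x,y)=\tfrac12(y-x)^2,\qquad F(x,y)=2y-x.$$
For all $C^2$-close data, the feasible set near the origin is a graph $y=\max\{\eta(x),0\}$, with $\eta$ close to the identity in $C^1$. Along this graph the leader's objective has slope close to $-1$ on the left of the corner and close to $1$ on the right. The corner is therefore a local minimizer.

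The tangent cone there is a nonconvex union of two rays. Hence the sum of $F$ and the indicator function of the feasible set is not regular at the corner, and is not partly smooth relative to any manifold. The regularity hypothesis in part (iv) cannot be removed.

*Example 7.2* (tilts are needed). The function in [19, sect. 7] is semialgebraic, so it is a model that ignores its data. It has subgradients tending to zero along two distinct curves through the origin, $y=0$ and $y=4x^2$. An active manifold would contain both curves locally and so would be open. But the function is not differentiable at the origin, so this critical point is degenerate for all data.

*Example 7.3* (the formula must be finite). Let $\theta:I\to I$ be the Chebyshev polynomial with $\theta(\cos s)=\cos13s$, and let $\theta^j$ be its $j$th iterate. Consider the discounted cost
$$h_{f,v}(x)=\sum_{j=0}^\infty2^{-j}f(\theta^j(x))-vx\quad(x\in I).$$
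Every finite truncation is a tiltable model. For the infinite sum, we adapt Weierstrass's classical argument. Suppose $\frac12<f'<\frac32$, and put $x_l=\cos(l\pi/13^m)$ for $0\le l\le13^m$.

In the increment $h_{f,v}(x_{l+1})-h_{f,v}(x_l)$, the terms with $j\ge m$ contribute
$$(-1)^{l+1}\,2^{1-m}\,(f(1)-f(-1)),$$
which has absolute value at least $2^{1-m}$. The remaining terms contribute, in absolute value, at most
$$\frac{3\pi}{2}\sum_{j<m}2^{-j}13^{j-m}+\pi|v|13^{-m}\ \le\ \frac{3\pi}{11}\,2^{-m}+\pi|v|13^{-m}.$$
For large $m$ the increments therefore alternate in sign. Thus $h_{f,v}$ has infinitely many local minimizers, for every $v$ and every $f$ in a nonempty open set.
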